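\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Xp}{X_{\bullet}}
\newcommand{\Yp}{Y_{\bullet}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\oG}{\Gamma^{\bullet}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The exact cost of calibrating plug-in confidence sets\\ with unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
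\maketitle

\begin{abstract}
A classifier with reject option can be calibrated on $N$ unlabeled examples so that it answers with a prescribed probability $\eps$. The risk bound of Denis and Hebiri charges $N^{-1/2}$ for this step. We identify its exact cost, an explicit functional of the distribution which is $O(1/N)$ for almost every $\eps$. A randomized plug-in confidence set has level exactly $\eps$ and pays this cost with leading constant one, in addition to a fast rate in the number of labeled examples. No procedure of exact level has a smaller cost at any distribution. If an error $\delta$ on the level is allowed, the worst-case cost is of order $\min\{N^{-1/2},(N\delta)^{-1}\}$. We also obtain minimax rates over H\"older classes, which depend on the width of the gaps in the support of the features.

\medskip
\noindent{\it Keywords:} reject option, plug-in confidence sets, semi-supervised learning, lower bounds.
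\end{abstract}

\section{Introduction}

When an error is costly, a classifier should be allowed to leave the most ambiguous examples to an expert. The capacity of the expert is often easier to specify than the price of a rejection. One then fixes the probability $\eps$ of classifying, called the level, and minimizes the error rate on the classified examples. The best rule thresholds the score $f^*=\max\{\eta^*,1-\eta^*\}$, where $\eta^*$ is the regression function. Learning this rule involves two tasks. The score has to be estimated, which requires labels. The threshold has to be calibrated, which requires only features. Earlier work falls into two groups, according to whether the second task is present.

i) In the model of Chow~\cite{Ch70}, a rejection has a known price, which determines the threshold. Herbei and Wegkamp~\cite{HW06} show that plug-in rules then have fast rates under a margin condition, as they do in ordinary classification~\cite{AT07}.

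ii) Denis and Hebiri~\cite{DH15} fix the level. They estimate $\eta^*$ from $n$ labeled examples and the threshold from $N$ unlabeled ones. For an estimator of pointwise accuracy $a_n^{-1/2}$ and a margin exponent $\gamma$, their Theorem~1 gives, under two continuity assumptions,
\begin{equation}\label{eq:old}
\text{level}=\eps+O(N^{-1/2}),\qquad \text{excess risk}=O(a_n^{-\gamma/2})+O(N^{-1/2}).
\end{equation}
Shekhar, Ghavamzadeh and Javidi~\cite{SGJ19} reach the exponent $(1+\gamma)/2$ in the first term, up to logarithms, with a specific estimator and H\"older smoothness at most one. They enforce the level with high probability, which is more than is asked in~\cite{DH15} or here, and their second term is $\sqrt{\log N/N}$. A term $N^{-1/2}$ also appears in the multiclass and regression versions of the problem~\cite{DH17,DHZ20}. In the multiclass version, Chzhen, Denis and Hebiri~\cite{CDH21} prove a minimax lower bound $(n+N)^{-1/2}$. They also show that, under an additional smoothness assumption, faster rates are possible without unlabeled data. Ndaoud, Radchenko and Rava~\cite{NRR24} obtain fast rates for an exactly calibrated threshold under two-sided conditions on the score.

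These results do not say what calibration costs at a given distribution. We show that the answer is an explicit quantity $J_m(\eps)$, where $m$ is the number of features involved. Under the margin and deviation assumptions behind~\eqref{eq:old}, and with no continuity assumption, we prove
\begin{equation}\label{eq:new}
\text{level}=\eps,\qquad \eps\times\text{excess risk}=J_{N+1}(\eps)+O\Big(a_n^{-1/2}J_{N+1}(\eps)^{\frac{\gamma}{1+\gamma}}+a_n^{-\frac{1+\gamma}{2}}\Big).
\end{equation}
For every distribution, $J_m(\eps)=O(1/m)$ at almost every level, and the order $m^{-1/2}$ occurs at no more than countably many levels. In particular, when the score has a density, both terms of the risk bound in~\eqref{eq:old} are squared at almost every level.

Three further results describe the optimality of~\eqref{eq:new}. First, $J_{n+N+1}(\eps)$ is a lower bound at each distribution and each sample size, for all procedures whose level is exact whatever the marginal. The bound persists asymptotically, under a mild condition, if the level is accurate to any power of the sample size beyond $1/2$. Second, a larger error $\delta$ on the level does help: a regularized threshold reduces the worst-case cost to order $1/(N\delta)$, and this order is optimal. Third, we determine minimax rates over H\"older classes, uniformly in the width of the gaps of the support.

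Section~\ref{sec:cost} introduces the calibration cost and computes it for a Gaussian mixture. Section~\ref{sec:plug} defines the procedures and states our main theorem. Section~\ref{sec:opt} contains the optimality results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\bigskip
\noindent{\it Notation:} The pair $(X,Y)\in\mathcal X\times\{0,1\}$ has distribution $\Pro$, marginal $\Pro_X$ and regression function $\eta^*(x)=\Pro(Y=1|X=x)$. The Bayes classifier is $s^*=\1\{\eta^*\ge1/2\}$. We observe a sample $\mathcal D_n$ of $n$ copies of $(X,Y)$ and a sample $\mathcal D_N$ of $N$ copies of $X$. The new example is $(\Xp,\Yp)$, and all copies are independent. We put $M=n+N+1$.

A \emph{procedure} $\hG$ maps $\mathcal D_n$, $\mathcal D_N$, $\Xp$ and independent auxiliary randomness to one of $\{0\}$, $\{1\}$, $\{0,1\}$. The last output means rejection. The symbols $\bP$ and $\E$ refer to all sources of randomness. If $\phi$ is the indicator that $\Xp$ is classified, the level and the risk of $\hG$ are, as in~\cite{DH15},
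\[
\cP(\hG)=\E\phi,\qquad \bR(\hG)=\bP\big(\Yp\notin\hG\,|\,\phi=1\big).
\]
We fix $\eps\in]0,1[$ and write $\beps=\eps\wedge(1-\eps)$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Calibration cost of $\eps$-confidence sets}\label{sec:cost}

This section concerns the distribution only. We define the calibration cost and bound it in Section~\ref{sub:def}, relate it to the geometry of $\Pro_X$ in Section~\ref{sub:geo}, and discuss related quantities in Section~\ref{sub:rel}.

\subsection{Definition and properties}\label{sub:def}

For $t\in[1/2,1]$ and $u\in[0,1]$, let
\[
p(t)=\Pro(f^*(X)>t),\qquad \alpha_u=\min\{t\ge1/2:\ p(t)\le u\},
\]
\[
\Psi(u)=\int_0^u\alpha_v\,dv=\frac u2+\int_{1/2}^1 (p(t)\wedge u)\,dt .
\]
The oracle $\oG_u$ outputs $\{s^*(\Xp)\}$ if $f^*(\Xp)>\alpha_u$ and rejects if $f^*(\Xp)<\alpha_u$. In case of equality it randomizes between the two so as to have level $u$; see~\cite{DH15,SGJ19}. A procedure of level $u>0$ classifies correctly with probability at most
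\begin{equation}\label{eq:layer}
\E[\phi f^*(\Xp)]=\frac u2+\int_{1/2}^1\E\big[\phi\,\1\{f^*(\Xp)>t\}\big]dt\le\Psi(u),
\end{equation}
and the oracle attains $\Psi(u)$. Its risk $\cR(\oG_u)=1-\Psi(u)/u$ is thus minimal at level $u$. We define the excess risk by comparing a procedure with the oracle of the same level:
\[
\Delta(\hG)=\bR(\hG)-\cR\big(\oG_{\cP(\hG)}\big)\ge0 .
\]

\begin{definition}
Let $m\ge1$, and let $S$ be binomial with parameters $(m,q)$. The calibration cost is
\[
J_m(\eps)=\int_{1/2}^1K_m(p(t))\,dt,\qquad\text{where}\quad K_m(q)=q\wedge\eps-\E\Big[\frac Sm\wedge\eps\Big].
\]
\end{definition}

Its size depends on how far the threshold moves when the level moves. We measure this by
\[
\omega(u)=\mathrm{Leb}\{t\in[1/2,1]:\ |p(t)-\eps|\le u\},\qquad u\ge0 .
\]

\begin{proposition}\label{prop:J}
The following statements hold for every distribution.
\begin{enumerate}
\item $0\le J_m(\eps)\le 1/(8\sqrt m)$ and $\int_0^1J_m(\eps)\,d\eps\le1/(16m)$.
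\item If $u\mapsto\alpha_u$ is differentiable at $\eps$, which is the case for almost every $\eps$, then
\[
mJ_m(\eps)\to \eps(1-\eps)|\alpha'_\eps|/2 .
\]
\item For all $m$, $\sqrt m\,J_m(\eps)\le\sum_{j\ge0}e^{-2j^2}\omega\big((j+1)/\sqrt m\big)$. For $m$ large enough, $\sqrt m\,J_m(\eps)\ge c\,\omega(1/\sqrt m)$, where $c$ depends only on $\eps$.
\item $J_m(\eps)=o(m^{-1/2})$ outside a countable set of levels. For $\rho\in]0,1]$, $J_m(\eps)=O(m^{-(1+\rho)/2})$ outside a set of levels of zero $\rho$-dimensional Hausdorff measure.
\end{enumerate}
\end{proposition}

By point 3, the order $m^{-1/2}$ occurs exactly when $\omega(0)>0$. This means that the distribution of the score has a gap, and that the mass above the gap is exactly $\eps$.

\subsection{Calibration cost for connected supports and Gaussian mixture}\label{sub:geo}

A smooth score can have a gap only if the features have one. For $\mathcal X\subset\mathbb R^d$, the next assumption says that the gaps of $\Pro_X$ have width at most $g\ge0$.
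{\it\begin{itemize}
\item[{\bf(G)}] All disjoint Borel sets $A,B$ of $\Pro_X$-measure at least $\beps/2$ satisfy
\[
\dist(A,B)\le g+C_0\big(1-\Pro_X(A)-\Pro_X(B)\big).
\]
\end{itemize}}

\begin{proposition}\label{prop:geo}
\begin{enumerate}
\item Assume (G) and $|\eta^*(x)-\eta^*(x')|\le L\|x-x'\|^b$ on $\mathcal X$, with $b\in]0,1]$. Then $J_m(\eps)\le Cm^{-1/2}(g+m^{-1/2})^b$, where $C$ depends only on $\eps,L,b,C_0$.
\item Assume that $\Pro_X$ has a density with values in $[\mu_{\min},\mu_{\max}]\subset]0,\infty[$ on a convex body $D$ with $\Pro_X(D)\ge1-\beps/4$. Then (G) holds with $g=0$ and $C_0=4\mu_{\max}\operatorname{diam}(D)/(\beps\mu_{\min})$.
\end{enumerate}
\end{proposition}

Thus a Lipschitz regression function and a positive continuous density on $\mathbb R^d$ give a cost $O(1/m)$ at every level. As an example, take the balanced mixture $X|Y=y\sim\mathcal N(\mu_y,\Sigma)$ with $\varsigma=\|\mu_1-\mu_0\|_{\Sigma^{-1}}>0$. Let $\Phi$ be the standard normal distribution function and $z(t)=\varsigma^{-1}\log(t/(1-t))$. It is computed in~\cite{DH15} that $p(t)=\Phi(\varsigma/2-z(t))+\Phi(-\varsigma/2-z(t))$. Hence, for every $\eps$,
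\[
mJ_m(\eps)\to\frac{\eps(1-\eps)\,\varsigma\,\alpha_\eps(1-\alpha_\eps)}{2\big(\Phi'(z(\alpha_\eps)-\varsigma/2)+\Phi'(z(\alpha_\eps)+\varsigma/2)\big)} .
\]

\subsection{Relation with selection problems and conformal prediction}\label{sub:rel}

The cost $J_m(\eps)$ is the loss incurred by selecting the best fraction $\eps$ of $m$ examples instead of the best fraction $\eps$ of the population. In the multisecretary problem, this is the normalized difference between the fluid and hindsight benchmarks, and gaps in the distribution are known to matter there too~\cite{AG19,BKK22}. The proof of Proposition~\ref{prop:J} also writes $J_m(\eps)$ as a Jensen gap of $\Psi$ under the Beta law that governs the coverage of split conformal prediction~\cite{Vov12}. For conformal highest-density sets, Ohn~\cite{Ohn26} shows under a two-sided margin condition that the excess mass is quadratic in the coverage error. Point 2 of Proposition~\ref{prop:J} reflects the same cancellation of first-order terms.

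\section{Randomized plug-in $\eps$-confidence sets}\label{sec:plug}

We define the procedures in Section~\ref{sub:proc} and bound their risk in Section~\ref{sub:perf}.

\subsection{Definition of the randomized plug-in sets}\label{sub:proc}

Let $\hat\eta$ be an estimator with values in $[0,1]$ built from $\mathcal D_n$. Put $\hat f=\max\{\hat\eta,1-\hat\eta\}$ and $\hat s=\1\{\hat\eta\ge1/2\}$. Sort $\Xp$ and the points of $\mathcal D_N$ by decreasing value of $\hat f$, breaking ties uniformly at random. Let $r_\bullet\in\{0,\dots,N\}$ be the number of points placed before $\Xp$, and let $V$ be an independent uniform variable on $[0,1]$.

\begin{definition}\label{def:proc}
For $\delta\in[0,1-\eps]$, let
\[
\hG_{\eps,\delta}=\begin{cases}\{\hat s(\Xp)\}&\text{if }\ \dfrac{r_\bullet+V}{N+1}\le\eps+\delta\big(2\hat f(\Xp)-1\big),\\[2mm] \{0,1\}&\text{otherwise.}\end{cases}
\]
We write $\hG_\eps$ for $\hG_{\eps,0}$.
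\end{definition}

The ratio is the smoothed conformal $p$-value of~\cite{VGS05}. Our main procedure is $\hG_\eps$. The parameter $\delta$ regularizes the threshold and is used in Section~\ref{sub:tol}. In the absence of ties, the set of Denis and Hebiri, which we denote by $\hG_\eps^{\bullet}$, classifies when $r_\bullet\le N\eps$.

\subsection{Theoretical performance}\label{sub:perf}

We begin with an inequality that requires no assumption. For $\theta\in[0,1[$, let
\[
\lambda_\delta=\min\{t\ge1/2:\ p(t)\le\eps+\delta(2t-1)\},\qquad
Q_\delta(\theta)=\E\big(2|\hat\eta(\Xp)-\eta^*(\Xp)|-\theta|f^*(\Xp)-\lambda_\delta|\big)_+ .
\]
Note that $\lambda_0=\alpha_\eps$.

\begin{proposition}\label{prop:oracle}
For every distribution and every $\hat\eta$, we have $\eps\le\cP(\hG_{\eps,\delta})\le\eps+\delta$. Moreover, for all $\theta\in[0,1[$,
\begin{align}
J_{N+1}(\eps)\le\eps\,\Delta(\hG_\eps)&\le\frac{(1+\theta)J_{N+1}(\eps)+Q_0(\theta)}{1-\theta},\label{eq:or0}\\
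\eps\,\Delta(\hG_{\eps,\delta})&\le\frac1{1-\theta}\Big(\frac1{32(N+1)\delta}+Q_\delta(\theta)\Big)\qquad\text{if }\delta>0.\label{eq:ord}
\end{align}
\end{proposition}

The proof never bounds the distance between the empirical and true thresholds. For this reason it needs neither a uniform bound on $\hat\eta-\eta^*$ nor a lower bound on the mass near the threshold. To obtain rates we use the margin and deviation assumptions of~\cite[Theorem~1]{DH15}.
{\it\begin{itemize}
\item[{\bf(H1)}] For some $\gamma>0$ and all $t>0$, $\ \Pro(|f^*(X)-\alpha_\eps|\le t)\le C_1t^\gamma$.
\item[{\bf(H2)}] For $\Pro_X$-almost all $x$ and all $t>0$, $\ \bP(|\hat\eta(x)-\eta^*(x)|\ge t)\le C_2\exp(-C_3a_nt^2)$.
\end{itemize}}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item We always have $\cP(\hG_\eps)=\eps$. If $\hat\eta(\Xp)\to\eta^*(\Xp)$ in probability, then $\bR(\hG_\eps)\to\cR(\oG_\eps)$ as $n,N\to\infty$.
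\item Under (H1) and (H2), for all $n$ and $N$,
\[
0\le\bR(\hG_\eps)-\cR(\oG_\eps)-\frac{J_{N+1}(\eps)}\eps\le\frac C\eps\Big(a_n^{-1/2}J_{N+1}(\eps)^{\frac\gamma{1+\gamma}}+a_n^{-\frac{1+\gamma}2}\Big),
\]
where $C$ depends only on $\gamma,C_1,C_2,C_3$. In particular, with another such constant,
\[
\eps\big(\bR(\hG_\eps)-\cR(\oG_\eps)\big)\le 2J_{N+1}(\eps)+Ca_n^{-(1+\gamma)/2}.
\]
\item If $N\ge1$ and $\hat f(X)$ has no atom given $\mathcal D_n$, then
\[
|\cP(\hG^\bullet_\eps)-\eps|\le\frac1{N+1},\qquad|\bR(\hG^\bullet_\eps)-\bR(\hG_\eps)|\le\frac1{\eps(N+1)} .
\]
\end{enumerate}
\end{theorem}

Let us combine this with Proposition~\ref{prop:J}. First, wherever $\alpha'_\eps$ exists, (H1) and (H2) give
\begin{equation}\label{eq:generic}
\bR(\hG_\eps)-\cR(\oG_\eps)=O\big(a_n^{-(1+\gamma)/2}\big)+O(N^{-1}).
\end{equation}
By point 3, this rate also holds for the original set of~\cite{DH15}. Second, the constant is identified: if $N\to\infty$ and $N=o(a_n^{(1+\gamma)/2})$, then $N\Delta(\hG_\eps)\to(1-\eps)|\alpha'_\eps|/2$. Third, suppose that $f^*(X)$ has a density. For almost every $\eps$, the function $p$ is then differentiable at $\alpha_\eps$, so that (H1) holds with $\gamma=1$. In this case (H2) alone gives the rate $a_n^{-1}+N^{-1}$, where~\eqref{eq:old} gives $a_n^{-1/2}+N^{-1/2}$.

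\section{Optimality results}\label{sec:opt}

We now consider arbitrary procedures. We say that $\hG$ has \emph{tolerance} $\delta$ if $|\cP(\hG)-\eps|\le\delta$ under every distribution whose regression function is $\eta^*$. The procedure is allowed to know $\eta^*$.

\subsection{At a given distribution}

\begin{theorem}\label{thm:inst}
Let $\Pro$ be any distribution, and recall that $M=n+N+1$.
\begin{enumerate}
\item The minimum of $\eps\,\Delta(\hG)$ over all procedures of tolerance $0$ equals $J_M(\eps)$.
\item For each $M$, let $\hG_M$ have tolerance $O(M^{-1/2-c})$, where $c>0$ is fixed. If $\omega(2u)\le C\omega(u)$ for all $u>0$, then
\[
\eps\,\Delta(\hG_M)\ge(1-o(1))\,J_M(\eps).
\]
Without the condition on $\omega$, this still holds along a subsequence, unless $J_M(\eps)$ decreases faster than every power of $M$.
\end{enumerate}
\end{theorem}

No supremum over distributions appears here, so the bound applies even to procedures designed for $\Pro$. The doubling condition on $\omega$ holds, for instance, when $\alpha'_\eps$ exists and is nonzero, and also when $\omega(0)>0$. The index is $M$ rather than $N+1$ because labeled features can be used for calibration too. If half of $\mathcal D_n$ is moved to $\mathcal D_N$, Theorem~\ref{thm:main} holds with an index at least $M/2$. Under the doubling condition, the corresponding cost is of order $J_M(\eps)$.

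Point 1 uses completeness, in the way introduced for prediction regions by Faulkenberry~\cite{Fau73} and developed by Hoff~\cite{Hof23}. Point 2 needs a stable form of completeness, which we derive from the three-lines theorem. That theorem is used for a similar inverse problem in~\cite{PSW17}.

\subsection{With a larger tolerance on the level}\label{sub:tol}

The exponent $1/2$ in Theorem~\ref{thm:inst} cannot be lowered. Above the tolerance $M^{-1/2}$, accuracy of the level can be traded for risk, uniformly over distributions.

\begin{theorem}\label{thm:tol}
\begin{enumerate}
\item Let $\delta>0$. Assume (H2), and (H1) with $\lambda_\delta$ in place of $\alpha_\eps$. Then
\[
\eps\,\Delta(\hG_{\eps,\delta})\le\frac1{16(N+1)\delta}+Ca_n^{-(1+\gamma)/2},
\]
where $C$ depends only on $\gamma,C_1,C_2,C_3$.
\item Let $\mathcal X=[1/2,1]$, $\eta^*(x)=x$ and $0\le\delta\le\beps/100$. With the infimum taken over procedures of tolerance $\delta$, and constants depending only on $\eps$,
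\[
\inf_{\hG}\,\sup_{\Pro_X}\Delta(\hG)\asymp\min\Big\{\frac1{\sqrt M},\frac1{M\delta}\Big\}.
\]
The upper bound holds for every space $\mathcal X$ and every $\eta^*$.
\end{enumerate}
\end{theorem}

Recall that $\Delta$ compares a procedure with the oracle of its own level, so the gain does not come from rejecting more often. It comes from the stability that a quadratic penalty gives to the threshold, a mechanism familiar from regularized learning~\cite{BE02}.

\subsection{Over H\"older classes}

Let $\beta>0$ and $b=\beta\wedge1$. A function on $\mathbb R^d$ is $(\beta,L)$-H\"older if its partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The \emph{strong density assumption}~\cite{AT07} requires $\Pro_X$ to have a density with values in $[\mu_{\min},\mu_{\max}]$ on its support, and the support to fill a fraction at least $c_0$ of every ball of radius at most $r_0$ centered in it.

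Let $\mathcal M_g$ be the class of distributions on $[0,1]^d\times\{0,1\}$ that have a $(\beta,L)$-H\"older regression function and satisfy the strong density assumption, (H1) and (G). For $g=\sqrt d$, Assumption (G) is void.

\begin{theorem}\label{thm:minimax}
Let $\gamma b\le1$ and $\gamma\beta\le d$. Let $C_0$, $C_1$, $\mu_{\max}$, $1/\mu_{\min}$, $1/c_0$ and $1/r_0$ be large enough in terms of $\eps,\beta,\gamma,d,L$. Uniformly in $n\ge1$, $N\ge0$ and $g\in[0,\sqrt d]$,
\[
\inf_{\hG}\sup_{\Pro\in\mathcal M_g}\big(\bR(\hG)-\cR(\oG_\eps)\big)\asymp n^{-\frac{\beta(1+\gamma)}{2\beta+d}}+\frac{g^b}{\sqrt{n+N}}+(n+N)^{-\frac{1+b}2}.
\]
The infimum is over procedures whose level is at least $\eps$ on $\mathcal M_g$. The upper bound holds for all $\beta,\gamma>0$ and is attained with level exactly $\eps$.
\end{theorem}

The term $(n+N)^{-1/2}$ is therefore due to gaps of constant width. Take $g=0$, which covers densities bounded above and below on the cube. When $N=0$, the last term has larger order than the first only if $d=1$, $\beta<1/2$ and $2\beta\gamma>1+\beta+2\beta^2$. In all other cases covered by the theorem, an exact level is obtained without unlabeled data at the rate of ordinary classification.

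\section{Conclusion}\label{sec:concl}

The cost of calibrating a reject option is $J_m(\eps)$. Randomized plug-in sets pay it with leading constant one, no procedure of exact level avoids it, and it is $O(1/m)$ at almost every level. Our results concern the level averaged over the samples, as in~\cite{DH15}, and do not give these rates for a level guaranteed conditionally on the samples. We have also left open the minimax rate outside the range of exponents of Theorem~\ref{thm:minimax}.

\section{Appendix}

Inside expectations, the functions $f^*,\hat f,\eta^*,\hat\eta$ are evaluated at $\Xp$ unless an argument is shown.

\subsection{Tool lemmas}

For a procedure $\hG$ of level $\cP$, let $G=\cP(1-\bR(\hG))$ be its probability of classifying correctly. For $\lambda\in[1/2,1]$, put
\[
\cE_\lambda(\hG)=\E(f^*-\lambda)_+-(G-\lambda\cP).
\]
Since $G\le\E[\phi f^*]$,
\begin{equation}\label{eq:F1}
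\cE_\lambda(\hG)\ge\E\big[(1-\phi)(f^*-\lambda)_++\phi(\lambda-f^*)_+\big]\ge0 .
\end{equation}
Applied to $\oG_u$, this gives $\Psi(u)\le\lambda u+\E(f^*-\lambda)_+$, with equality for $\lambda=\alpha_u$. Hence
\begin{equation}\label{eq:F2}
\cP\,\Delta(\hG)=\Psi(\cP)-G\le\cE_\lambda(\hG),\qquad\text{with equality for }\lambda=\alpha_{\cP}.
\end{equation}
Finally, if $\cP\ge\eps$ and $\Psi(\eps)\ge\lambda\eps$, then
\begin{equation}\label{eq:F3}
\bR(\hG)-\cR(\oG_\eps)\ge\Psi(\eps)-\lambda\eps-(G-\lambda\cP).
\end{equation}
Indeed, $\cP\big(\bR(\hG)-\cR(\oG_\eps)\big)=(\cP/\eps)(\Psi(\eps)-\lambda\eps)-(G-\lambda\cP)$ is at least the right-hand side of~\eqref{eq:F3}. The choice $\lambda=\alpha_\eps$ is always allowed and makes that side equal to $\cE_{\alpha_\eps}(\hG)\ge0$. So the risk difference is nonnegative, and the factor $\cP\le1$ can be dropped.

\begin{lm}\label{lem:comp}
Let $\hG$ and $\Gamma'$ be procedures with indicators $\phi$ and $\phi'$. Assume that $\hG$ uses the label $\hat s(\Xp)$ whenever it classifies. For $\lambda\in[1/2,1]$ and $\theta\in[0,1[$,
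\[
(1-\theta)\cE_\lambda(\hG)\le(1+\theta)\cE_\lambda(\Gamma')+\E\big[(\hat f-\lambda)(\phi'-\phi)\big]+\E\big(2|\hat\eta-\eta^*|-\theta|f^*-\lambda|\big)_+ .
\]
\end{lm}

\begin{proof}
Give the outputs $\{1\}$, $\{0\}$, $\{0,1\}$ the rewards $\eta^*-\lambda$, $1-\eta^*-\lambda$, $0$. Let the loss $\ell$ of an output be $(f^*-\lambda)_+$ minus its reward. Then $\cE_\lambda$ is the expected loss. If $f^*\ge\lambda$, the three losses are $0$, $f^*-\lambda$ and $2f^*-1$. Otherwise they are $0$, $\lambda-f^*$ and $\lambda+f^*-1$. Since $f^*,\lambda\ge1/2$, the losses of two different outputs add up to at least $|f^*-\lambda|$.

Replacing $\eta^*$ by $\hat\eta$ changes each reward by at most $|\hat\eta-\eta^*|$. After this replacement, the reward of $\hG$ is $\phi(\hat f-\lambda)$ and that of $\Gamma'$ is at most $\phi'(\hat f-\lambda)$. Therefore
\begin{align*}
\ell(\hG)-\ell(\Gamma')&\le(\hat f-\lambda)(\phi'-\phi)+2|\hat\eta-\eta^*|\,\1\{\hG\ne\Gamma'\}\\
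&\le(\hat f-\lambda)(\phi'-\phi)+\theta\big(\ell(\hG)+\ell(\Gamma')\big)+\big(2|\hat\eta-\eta^*|-\theta|f^*-\lambda|\big)_+ .
\end{align*}
Taking expectations gives the result.
\end{proof}

\begin{lm}\label{lem:stab}
Let $S_q$ be binomial with parameters $(M,q)$, and let $\delta\in]0,1[$. Let $a:\{0,\dots,M\}\to[-1,1]$ satisfy $|\E a(S_q)|\le\delta$ for all $q\in]0,1[$. If $|y|\le h:=2\sqrt{\log(1/\delta)/M}\le1$, then for all $p\in]0,1[$,
\[
\big|\E[a(S_p)e^{iyS_p}]\big|\le\delta\exp\big(|y|\sqrt{M\log(1/\delta)}\big).
\]
\end{lm}

\begin{proof}
Let $F(z)=\E[a(S_p)e^{zS_p}]/(1-p+pe^z)^M$, which is holomorphic for $|\mathrm{Im}\,z|<\pi$. For real $x$, put $q=pe^x/(1-p+pe^x)$. Then $F(x)=\E a(S_q)$, so $|F(x)|\le\delta$. For $0\le y\le h$,
\[
|F(x+iy)|\le|1-q+qe^{iy}|^{-M}\le\cos(y/2)^{-M}\le e^{Mh^2/4}=1/\delta .
\]
Hadamard's three-lines theorem gives $|F(iy)|\le\delta^{1-2y/h}$, which is the announced bound. It remains to note that $|1-p+pe^{iy}|\le1$. Negative $y$ follow by conjugation.
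\end{proof}

\subsection{Proof of Proposition~\ref{prop:J}}

We have $K_m(q)=\E(S/m-\eps)_+$ for $q\le\eps$ and $K_m(q)=\E(\eps-S/m)_+$ for $q\ge\eps$.

\smallskip\noindent{\it Point 1.} These formulas give $0\le K_m(q)\le\frac12\E|S/m-q|\le1/(4\sqrt m)$. Since $\int_0^1(x\wedge\eps)\,d\eps=x-x^2/2$, we also have $\int_0^1K_m(q)\,d\eps=q(1-q)/(2m)\le1/(8m)$. Now integrate over $t\in[1/2,1]$.

\smallskip\noindent{\it Point 2.} The map $u\mapsto\alpha_u$ is monotone, hence differentiable almost everywhere. Let $W_1,\dots,W_m$ be independent and uniform on $[0,1]$. Let $\kappa$ be independent of them, with values in $\{\lfloor m\eps\rfloor,\lceil m\eps\rceil\}$ and mean $m\eps$. For large $m$ we have $1\le\kappa\le m-1$. Let $B$ be the $\kappa$-th smallest of $W_1,\dots,W_{m-1}$, and take $S=\#\{i:W_i\le q\}$.

We compute in two ways the probability that $W_m\le q$ and that $W_m$ is among the $\kappa$ smallest of the $m$ variables. This gives $\E[q\wedge B]=\E[S\wedge\kappa]/m$. The latter equals $\E[(S/m)\wedge\eps]$, because $x\mapsto S\wedge x$ is affine between consecutive integers. As $\E B=\eps$,
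\[
J_m(\eps)=\Psi(\eps)-\E\Psi(B).
\]
Given $\kappa$, the law of $B$ is Beta$(\kappa,m-\kappa)$. Hence $m\E(B-\eps)^2\to\eps(1-\eps)$ and $\E(B-\eps)^4=O(m^{-2})$. We can write $\Psi(u)=\Psi(\eps)+\alpha_\eps(u-\eps)+(\alpha'_\eps/2+\xi(u))(u-\eps)^2$, where $\xi$ is bounded and tends to $0$ at $\eps$. By the Cauchy--Schwarz inequality, the term in $\xi$ has expectation $o(1/m)$. This proves point 2.

\smallskip\noindent{\it Point 3.} Hoeffding's inequality gives
\[
K_m(q)\le\int_0^\infty e^{-2m(|q-\eps|+s)^2}ds\le m^{-1/2}e^{-2m(q-\eps)^2}.
\]
Splitting according to the integer part of $\sqrt m|p(t)-\eps|$, we get, for each integer $R\ge0$,
\begin{equation}\label{eq:tail}
\int_{\{\sqrt m|p(t)-\eps|\ge R\}}K_m(p(t))\,dt\le m^{-1/2}\sum_{j\ge R}e^{-2j^2}\omega\big((j+1)/\sqrt m\big).
\end{equation}
The case $R=0$ is the upper bound. If $\eps-R/\sqrt m\le q\le\eps$, then $\sqrt mK_m(q)\ge\bP(S\ge mq+(R+1)\sqrt m)$, and the case $q\ge\eps$ is symmetric. By the Berry--Esseen theorem, there is $c_R>0$, depending only on $R$ and $\eps$, such that for large $m$
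\begin{equation}\label{eq:Klow}
K_m(q)\ge c_R/\sqrt m\qquad\text{whenever }|q-\eps|\le R/\sqrt m .
\end{equation}
The case $R=1$ gives the lower bound.

\smallskip\noindent{\it Point 4.} We have $\omega(u)=\nu([\eps-u,\eps+u])$, where $\nu$ is the image under $p$ of Lebesgue measure on $[1/2,1]$. The finite measure $\nu$ has at most countably many atoms. Moreover, the set of $\eps$ where $\limsup_{u\to0}u^{-\rho}\nu([\eps-u,\eps+u])>T$ has $\rho$-dimensional Hausdorff measure at most $C/T$~\cite[Proposition~4.9]{Fal03}. Let $T\to\infty$ and apply point 3.\qed

\subsection{Proof of Proposition~\ref{prop:geo}}

Let $u\le\beps/2$, and let $t<t'$ satisfy $|p(t)-\eps|\le u$ and $|p(t')-\eps|\le u$. The sets $A=\{f^*>t'\}$ and $B=\{f^*\le t\}$ have mass at least $\beps/2$, and the rest has mass at most $2u$. Since $f^*$ satisfies the same H\"older bound as $\eta^*$,
\[
t'-t\le L\dist(A,B)^b\le L(g+2C_0u)^b .
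\]
As $\omega\le1/2$, it follows that $\omega(u)\le C(g+u)^b$ for all $u>0$. Point 3 of Proposition~\ref{prop:J} gives the first claim.

For the second, we use the isoperimetric inequality of Lov\'asz and Simonovits~\cite{LS93}: disjoint Borel subsets $A',B'$ of a convex body $D$ satisfy
\[
\vol\big(D\setminus(A'\cup B')\big)\ge\frac{\dist(A',B')}{\operatorname{diam}(D)}\min\{\vol A',\vol B'\}.
\]
Take $A'=A\cap D$ and $B'=B\cap D$. Both have volume at least $\beps/(4\mu_{\max})$, and the left-hand side is at most $(1-\Pro_X(A)-\Pro_X(B))/\mu_{\min}$.\qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

Let $m=N+1$, $\mathcal D_N=(X_1,\dots,X_N)$ and $X_m=\Xp$. Let $r_i$ be the number of points placed before $X_i$, and write $\hat f_i=\hat f(X_i)$. Let $\phi_i$ be the projection on $[0,1]$ of $m(\eps+\delta(2\hat f_i-1))-r_i$, and let $\bar\phi$ be the average of the $\phi_i$. Then $\phi_m$ is the probability, over $V$, that $\Xp$ is classified. Given $\mathcal D_n$, the pairs $(X_i,\phi_i)$ are exchangeable. So for every bounded function $h$, possibly depending on $\mathcal D_n$,
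\begin{equation}\label{eq:exch}
\E[\phi\,h(\Xp)]=\E\Big[\frac1m\sum_{i=1}^m\phi_ih(X_i)\Big].
\end{equation}
For $x\in[0,m]$, the projections of $x,x-1,\dots,x-m+1$ on $[0,1]$ add up to $x$. Thus $\eps\le\bar\phi\le\eps+\delta$, which proves the statement on the level.

\smallskip\noindent{\it The case $\delta=0$.} The vector $(\phi_i)$ maximizes $\sum_i\phi_i\hat f_i$ among the vectors of $[0,1]^m$ with sum $m\eps$. Let $\Gamma'$ and $(\phi'_i)$ be obtained in the same way with $\eta^*$ in place of $\hat\eta$. With $S_t=\#\{i:f^*(X_i)>t\}$, we have $\sum_i\phi'_i\1\{f^*(X_i)>t\}=S_t\wedge m\eps$. By~\eqref{eq:layer} and~\eqref{eq:exch}, $\E[\phi'f^*]=\Psi(\eps)-J_m(\eps)$. That is,
\begin{equation}\label{eq:exact}
\eps\,\Delta(\Gamma')=\cE_{\alpha_\eps}(\Gamma')=J_m(\eps).
\end{equation}
The optimality of $(\phi'_i)$ gives $\E[\phi f^*]\le\E[\phi'f^*]$, hence the lower bound in~\eqref{eq:or0}. The optimality of $(\phi_i)$ gives $\E[(\hat f-\alpha_\eps)(\phi'-\phi)]\le0$. Lemma~\ref{lem:comp} and~\eqref{eq:F2} then give the upper bound.

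\smallskip\noindent{\it The case $\delta>0$.} Define $\hat\lambda$ by $\bar\phi=\eps+\delta(2\hat\lambda-1)$. We first show that
\begin{equation}\label{eq:kkt}
\phi_i>0\Rightarrow\hat f_i\ge\hat\lambda,\qquad\phi_i<1\Rightarrow\hat f_i\le\hat\lambda .
\end{equation}
Let $q$ be the nonincreasing function on $[0,1[$ that equals $\hat f_i$ on $I_i=[r_i/m,(r_i+1)/m[$. The set $\{v:v\le\eps+\delta(2q(v)-1)\}$ is an interval starting at $0$. It covers a fraction $\phi_i$ of $I_i$, so its length is $\bar\phi$. If $\phi_i>0$, every $v$ slightly below $\bar\phi$ satisfies $v\le\eps+\delta(2q(v)-1)\le\eps+\delta(2\hat f_i-1)$. If $\phi_i<1$, every $v$ slightly above $\bar\phi$ satisfies the reverse inequalities. Letting $v\to\bar\phi$ proves~\eqref{eq:kkt}.

Write $\lambda=\lambda_\delta$ and $u=\eps+\delta(2\lambda-1)$. Then $p(\lambda)\le u\le\Pro(f^*(X)\ge\lambda)$. Let $\Gamma'$ use the label $s^*$ and threshold $f^*$ at $\lambda$, randomizing at equality so that its level is $u$. Then $\cE_\lambda(\Gamma')=0$. Its probabilities $\phi'_i$ of classifying the points $X_i$ are i.i.d.\ with mean $u$. By~\eqref{eq:kkt},
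\[
\frac1m\sum_i(\hat f_i-\lambda)(\phi'_i-\phi_i)\le(\hat\lambda-\lambda)(\bar\phi'-\bar\phi)=(\hat\lambda-\lambda)(\bar\phi'-u)-2\delta(\hat\lambda-\lambda)^2\le\frac{(\bar\phi'-u)^2}{8\delta}.
\]
Hence $\E[(\hat f-\lambda)(\phi'-\phi)]\le1/(32m\delta)$. Lemma~\ref{lem:comp}, \eqref{eq:F2} and $\cP(\hG_{\eps,\delta})\ge\eps$ give~\eqref{eq:ord}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

With $\theta=0$, \eqref{eq:or0} gives $\eps\Delta(\hG_\eps)\le J_{N+1}(\eps)+2\E|\hat\eta-\eta^*|$. Point 1 follows by bounded convergence and Proposition~\ref{prop:J}.

Under (H1) and (H2), conditioning on $\Xp$ gives, for $\theta>0$,
\begin{equation}\label{eq:Q}
\begin{split}
Q_0(\theta)&=\int_0^\infty\bP\big(\theta|f^*-\alpha_\eps|\le s<2|\hat\eta-\eta^*|\big)ds\\
&\le C_1C_2\int_0^\infty(s/\theta)^\gamma e^{-C_3a_ns^2/4}ds=C\theta^{-\gamma}a_n^{-(1+\gamma)/2}.
\end{split}
\end{equation}
Write $J=J_{N+1}(\eps)$. For $0<\theta\le1/2$, \eqref{eq:or0} yields
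\[
0\le\eps\Delta(\hG_\eps)-J\le4\theta J+C\theta^{-\gamma}a_n^{-(1+\gamma)/2}.
\]
Taking $\theta=\min\{1/2,\,a_n^{-1/2}J^{-1/(1+\gamma)}\}$ gives the first claim of point 2, and $\theta=1/4$ gives the second.

For point 3, let $m=N+1$. The sets $\hG_\eps$ and $\hG^\bullet_\eps$ classify when $r_\bullet<\lfloor m\eps-V\rfloor+1$ and when $r_\bullet<\lfloor N\eps\rfloor+1$, respectively. Almost surely, both bounds belong to $\{\lfloor m\eps\rfloor,\lceil m\eps\rceil\}$. Since $r_\bullet$ is uniform on $\{0,\dots,N\}$, the two indicators $\phi$ and $\phi^\bullet$ differ with probability at most $1/m$. This bounds the difference of levels. The bound on the risks follows from
\[
\eps\big(\bR(\hG_\eps)-\bR(\hG^\bullet_\eps)\big)=\E\Big[(\phi-\phi^\bullet)\big(\1\{\hat s(\Xp)\ne\Yp\}-\bR(\hG^\bullet_\eps)\big)\Big],
\]
since the last factor lies in $[-1,1]$.\qed

\subsection{Proof of Theorem~\ref{thm:inst}}

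Let $\hG$ have tolerance $\delta$, and let $\eps'$ be its level under $\Pro$. Draw $M$ independent copies $(X_i,Y_i)$. For each $i$, run $\hG$ with $X_i$ as the new feature, the next $n$ pairs in cyclic order as $\mathcal D_n$, and the remaining features as $\mathcal D_N$. Let $\phi_i$ be the probability of classifying given the $M$ pairs, and let $\bar\phi$ be the average of the $\phi_i$. Then $\E\bar\phi=\eps'$. With $S_t=\#\{i:f^*(X_i)>t\}$, we have $\sum_i\phi_i\1\{f^*(X_i)>t\}\le S_t\wedge M\bar\phi$. By~\eqref{eq:layer},
\begin{equation}\label{eq:D}
\eps'\Delta(\hG)\ge\int_{1/2}^1D(t)\,dt,\qquad D(t)=p(t)\wedge\eps'-\E\big[(S_t/M)\wedge\bar\phi\big]\ge0 .
\end{equation}

Fix $t$ with $p=p(t)\in]0,1[$. Write $S=S_t$ and $a(s)=\E[\bar\phi\,|\,S=s]-\eps$. For $q\in]0,1[$, multiply $\Pro_X$ by $q/p$ on $\{f^*>t\}$ and by $(1-q)/(1-p)$ elsewhere, keeping $\eta^*$ fixed. This makes $S$ binomial with parameters $(M,q)$ and leaves the law of the sample given $S$ unchanged. The level under the new distribution is $\eps+\E a(S_q)$, so
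\begin{equation}\label{eq:tilt}
|\E a(S_q)|\le\delta\qquad\text{for all }q\in]0,1[ .
\end{equation}
Moreover, the conditional Jensen inequality gives
\begin{equation}\label{eq:D2}
D(t)\ge p\wedge\eps-\delta-\E\big[(S/M)\wedge(\eps+a(S))\big].
\end{equation}

\smallskip\noindent{\it Point 1.} If $\delta=0$, then~\eqref{eq:tilt} forces $a\equiv0$, because the Bernstein polynomials are linearly independent. Thus $D(t)\ge K_M(p(t))$. This is also true when $p(t)\in\{0,1\}$, where $K_M$ vanishes. Hence $\eps\Delta(\hG)\ge J_M(\eps)$. By~\eqref{eq:exact}, equality holds for the set of Definition~\ref{def:proc} with $\delta=0$ and $\hat\eta=\eta^*$, calibrated on all $n+N$ features.

\smallskip\noindent{\it Point 2.} After decreasing $c$, we may take $\delta=M^{-1/2-c}$ for large $M$. Fix an integer $R\ge1$ and $\tau\in]0,1[$. There is a trigonometric polynomial $w:\mathbb R\to[0,1]$, of period $4/\tau$, such that
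\[
|z|\,|w(z)-\1\{z>0\}|\le\tau(1+z^2)\qquad\text{for all }z\in\mathbb R .
\]
Indeed, the inequality is automatic unless $\tau\le|z|\le1/\tau$. It is thus enough to take a Fej\'er mean, of high order, of a continuous periodic function with values in $[0,1]$ that equals $\1\{z>0\}$ on that set.

Suppose that $|p-\eps|\le R/\sqrt M$, and put $Z=(S-M\eps)/\sqrt M$. Then $\E Z^2\le R^2+1$. A minimum is at most any convex combination, so
\begin{align*}
\frac SM\wedge(\eps+a(S))&\le(1-w(Z))\frac SM+w(Z)(\eps+a(S))\\
&=\frac SM\wedge\eps+\frac{Z\,(\1\{Z>0\}-w(Z))}{\sqrt M}+w(Z)a(S).
\end{align*}
Apply Lemma~\ref{lem:stab} with $y=\xi/\sqrt M$ to each of the finitely many frequencies $\xi$ of $w$. For large $M$, and uniformly in $t$, this gives
\[
|\E[w(Z)a(S)]|\le C_\tau\,\delta\,e^{C_\tau\sqrt{\log(1/\delta)}}=o(M^{-1/2}).
\]
By~\eqref{eq:D2}, $D(t)\ge K_M(p)-(\tau(R^2+2)+o(1))/\sqrt M$. Since $\tau$ is arbitrary, \eqref{eq:Klow} and~\eqref{eq:D} give
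\begin{equation}\label{eq:core}
\eps'\Delta(\hG_M)\ge(1-o(1))\int_{\{\sqrt M|p(t)-\eps|\le R\}}K_M(p(t))\,dt .
\end{equation}

Now let $M\to\infty$ along integers such that, for fixed $C$ and $k$,
\begin{equation}\label{eq:growth}
\omega(s/\sqrt M)\le Cs^k\omega(1/\sqrt M)\qquad\text{for all }s\ge1 .
\end{equation}
By~\eqref{eq:tail} and point 3 of Proposition~\ref{prop:J}, the part of $J_M(\eps)$ omitted in~\eqref{eq:core} is at most
\[
CJ_M(\eps)\sum_{j\ge R}(j+1)^ke^{-2j^2}.
\]
As $R$ is arbitrary and $\eps'\to\eps$, the claim follows along these integers. Under the doubling condition, \eqref{eq:growth} holds for all $M$.

Finally, suppose only that $J_M(\eps)$ is not $O(M^{-k/2})$ for some $k>0$. By point 3 of Proposition~\ref{prop:J}, the sequence $l^{k/2}\omega(l^{-1/2})$ is unbounded, so it reaches a new maximum at infinitely many indices $M$. For such $M$ and $1\le s\le\sqrt M$, take $l=\lfloor M/s^2\rfloor\ge M/(2s^2)$. Then
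\[
\omega(s/\sqrt M)\le\omega(l^{-1/2})\le(M/l)^{k/2}\omega(1/\sqrt M)\le2^{k/2}s^k\omega(1/\sqrt M).
\]
Since $\omega$ is constant on $[1,\infty[$, \eqref{eq:growth} holds at these indices.\qed

\subsection{Proof of Theorem~\ref{thm:tol}}

Point 1 follows from~\eqref{eq:ord} with $\theta=1/2$ and the computation~\eqref{eq:Q}. For the upper bound in point 2, take $\hat\eta=\eta^*$ and calibrate on all features. Then use~\eqref{eq:ord} if $\delta\ge M^{-1/2}$, and~\eqref{eq:or0} with Proposition~\ref{prop:J} otherwise.

For the lower bound, we may assume $\delta\ge\beps/(100\sqrt M)$, since increasing $\delta$ enlarges the class of procedures. It is then enough to prove the bound $c/(M\delta)$. Let $w=20\delta$. For $h\in[\eps-14\delta,\eps-6\delta]$, consider the marginal with mass $h$ at $1$, mass $w$ spread uniformly on $]1/2,1[$, and mass $1-w-h$ at $1/2$. Both atoms have mass at least $\beps/2$.

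Let $\eps'$ be the level of $\hG$ under this marginal. Then $\tau=(\eps'-h)/w\in[1/4,3/4]$, and $\lambda=\alpha_{\eps'}=1-\tau/2\in[5/8,7/8]$. Put $\phi^*(x)=\1\{x>\lambda\}$. Let $\phi(x)$ be the probability of classifying $x$ given the two samples, and define the statistic $T=2\int_{1/2}^1\phi(x)\,dx$. By~\eqref{eq:F1} and~\eqref{eq:F2},
\[
\Delta(\hG)\ge\E_h\big[|\Xp-\lambda|\,|\phi(\Xp)-\phi^*(\Xp)|\big].
\]
Every function $0\le v\le1$ satisfies $\int|x-\lambda|v(x)\,dx\ge(\int v)^2/4$. So the open interval contributes at least $w\,\E_h(T-\tau)^2/8$. Since $\E_h[\phi(\Xp)-\phi^*(\Xp)]=0$, the atoms contribute at least $w|\E_hT-\tau|/8$. Thus
\begin{equation}\label{eq:CR}
8\Delta(\hG)\ge w\operatorname{Var}_hT+w|\E_hT-\tau| .
\end{equation}

If $\Delta(\hG)>\delta/8$ for some $h$, we are done, because $\delta\ge c/(M\delta)$. Otherwise~\eqref{eq:CR} gives $|w\E_hT+h-\eps|\le2\delta$ for all $h$. Then $w\E_hT$ is at least $12\delta$ at the left end of the range of $h$, and at most $8\delta$ at the right end. At some $h$, its derivative is therefore at least $1/2$ in absolute value. The Fisher information of the samples about $h$ is $(M-1)(1/h+1/(1-w-h))\le4M/\beps$. The Cram\'er--Rao inequality gives $w^2\operatorname{Var}_hT\ge\beps/(16M)$, and~\eqref{eq:CR} gives $\Delta(\hG)\ge\beps/(128Mw)$.\qed

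\subsection{Proof of Theorem~\ref{thm:minimax}}

\subsubsection{Upper bound}

By~\cite[Theorem~3.2]{AT07}, under the H\"older and strong density assumptions, a local polynomial estimator with values in $[0,1]$ satisfies (H2) with $a_n=n^{2\beta/(2\beta+d)}$, uniformly over the class. Fit it on $\lceil n/2\rceil$ labeled examples and calibrate on the other $\lfloor n/2\rfloor+N$ features. Theorem~\ref{thm:main} and Proposition~\ref{prop:geo} give the bound.

In the two lower bounds, we write $\langle u\rangle=\mathrm{sign}(u)|u|^b$. This function is $b$-H\"older with constant $2$. The constant $c_*$ is small enough for the regression functions to be $(\beta,L)$-H\"older with values in $[5/8,7/8]$, after a smooth cut-off of $\eta^*-3/4$ outside the cube. In particular $f^*=\eta^*$. The first coordinate of $x$ is $x^1$.

\subsubsection{Lower bound: the terms in $n+N$}

Let $g'=g\wedge\frac12$ and $\tau=c_1/\sqrt M$, where $c_1$ is a small constant. For $j=0,1,2$, let $\mu_j$ be the density on the cube that spreads mass $\eps-j\tau$ uniformly on $\{x^1\le(1-g')/2\}$ and the remaining mass uniformly on $\{x^1\ge(1+g')/2\}$. Its values on these two boxes lie in $[\beps,4]$, so the strong density assumption holds. Translating one box until it touches the other changes distances by at most $g'$. Point 2 of Proposition~\ref{prop:geo}, applied after this translation, gives (G).

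Let $t_0=(1+g')/2$, and let $t_j\ge t_0$ be such that $\{x^1\le t_j\}$ has $\mu_j$-mass $\eps$. Then $t_j-t_0\le C\tau$. The three distributions share the regression function
\[
\eta^*(x)=h(x^1),\qquad h(u)=\frac34+c_*\sum_{j=0}^2\langle t_j-u\rangle .
\]
Each summand is decreasing. Hence $\alpha_\eps=h(t_j)$ under the $j$-th distribution, and $|h(u)-h(t_j)|\ge c_*|u-t_j|^b$. Since $\gamma b\le1$, (H1) holds, and the three distributions belong to $\mathcal M_g$.

Put $\lambda=h((1-g')/2)$. On the left box $f^*\ge\lambda$. On the right box,
\begin{equation}\label{eq:right}
c_*(g'+x^1-t_0)^b\le\lambda-f^*(x)\le6c_*(g'+x^1-t_0)^b .
\end{equation}
Let $T_j=\E_j[\phi(\lambda-f^*)_+]$, and let $T_j^*$ be the same quantity for the oracle. Under the $j$-th distribution, $\Psi(\eps)-\lambda\eps=\E_j(f^*-\lambda)_+-T_j^*$. This is nonnegative for small $c_1$. Indeed, $T^*_j\le\tau$, while $|h'|\ge c_*b$ gives $\E_j(f^*-\lambda)_+\ge c_*b\eps/16$. Also $G-\lambda\cP\le\E_j(f^*-\lambda)_+-T_j$. If $\rho$ denotes the supremum of $\bR(\hG)-\cR(\oG_\eps)$ over $\mathcal M_g$, then~\eqref{eq:F3} gives $T_j\le\rho+T_j^*$.

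Let $\Theta=\tau(g'+\tau)^b$. We have $T_0^*=0$, and $T_2^*\le C\Theta$ by~\eqref{eq:right}. Under $\mu_1$, the set $\{x^1\le t_0+\tau/8\}$ has mass at most $\eps-\tau/2$. As the level is at least $\eps$, the procedure classifies a point outside this set with probability at least $\tau/2$. Thus $T_1\ge c\Theta$ by~\eqref{eq:right}.

On each box, $\mu_1^2/(\mu_0\mu_2)\le1+2\tau^2/\beps^2\le1+1/M$ for small $c_1$. The Cauchy--Schwarz inequality over the $M$ features gives $T_1^2\le e\,T_0T_2$. Therefore $c\Theta^2\le\rho(\rho+C\Theta)$, which implies $\rho\ge c\Theta$. Finally, $\Theta$ has the order of $g^bM^{-1/2}+M^{-(1+b)/2}$.

\subsubsection{Lower bound: the term in $n$}

We use a hypercube as in~\cite{AT07}, modified so that the support is the whole cube and the threshold does not depend on the vertex. The marginal is uniform, so (G) holds with $g=0$. Put
\[
s=\beta\vee1,\qquad \ell=n^{-1/(2\beta+d)},\qquad r_1=\beps/8,\qquad r=r_1\ell^{\gamma\beta/d},\qquad x_0=(\eps/2,1/2,\dots,1/2).
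\]
Then $sb=\beta$ and $r\ge r_1\ell$. The ball $B(x_0,r)$ contains $2k$ disjoint open balls of radius $r_1\ell/2$, where $k\ge1$ and $k\ell^d\asymp\ell^{\gamma\beta}$. Denote their centers by $x_{j,\pm1}$, $1\le j\le k$. We fix three smooth functions.
\begin{itemize}
\item The function $\psi:\mathbb R^d\to[0,2]$ is radial, is supported in $B(0,r_1/2)$ and equals $2$ on $B(0,r_1/4)$. Its profile takes the value $1$ once, with nonzero derivative. Thus $\vol\{|1-\psi|\le t\}\le Ct$ for $t<1$.
\item The function $\Lambda:\mathbb R^d\to[0,\infty[$ vanishes for $\|y\|\le1$ and equals $\|y\|^s$ for $\|y\|\ge2$.
\item The function $\zeta:\mathbb R\to[-1,1]$ is odd, equals $1$ on $[\eps/4,\infty[$ and satisfies $\zeta(u)\ge u$ on $[0,1]$.
\end{itemize}
Let $v=k\ell^d\vol\{\psi>1\}$, so that $v\le(2r)^d\le\beps/4$. For $\sigma\in\{\pm1\}^k$, let $\eta_\sigma=3/4+c_*\langle H_\sigma\rangle$, where
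\[
H_\sigma(x)=\zeta(\eps+v-x^1)\bigg[r^s\Lambda\Big(\frac{x-x_0}r\Big)+\ell^s\Big(1-\sum_{j=1}^k\psi\Big(\frac{x-x_{j,\sigma_j}}\ell\Big)\Big)\bigg].
\]
The derivatives of order $i$ of the term in $\Lambda$ are bounded by $C_i\|x-x_0\|^{s-i}$, and the bumps have disjoint supports. So $H_\sigma$ is bounded and $s$-H\"older near the cube, uniformly in $n$ and $\sigma$, and $\eta_\sigma$ has the required smoothness. The subset $\{H_\sigma>0\}$ of the cube has volume $(\eps+v)-v=\eps$. As $H_\sigma$ is continuous and changes sign, $\alpha_\eps=3/4$ for every $\sigma$.

To prove (H1), it suffices to show that $\vol\{|H_\sigma|\le t\}\le Ct^{\gamma b}$ in the cube for $t\le1$. Where $x^1>3\eps/4$, we have $|H_\sigma|\ge(\eps/4)^s|\eps+v-x^1|$, and this region contributes at most $Ct$. Elsewhere the factor $\zeta$ equals $1$. If $t<\ell^s$, only the bumps contribute there, and they give at most
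\[
Ck\ell^d\,t/\ell^s\le C\ell^{\gamma bs}(t/\ell^s)^{\gamma b}=Ct^{\gamma b}.
\]
If $t\ge\ell^s$, the relevant points are within distance $2r\vee t^{1/s}$ of $x_0$. Their volume is at most $C(\ell^{\gamma\beta}+t^{d/s})\le Ct^{\gamma b}$. Hence all these distributions belong to $\mathcal M_g$.

On $D_j=B(x_{j,1},r_1\ell/4)$ we have $\eta_\sigma-3/4=-\sigma_jc_*\ell^\beta$. By~\eqref{eq:F3} and~\eqref{eq:F1} with $\lambda=3/4$,
\[
\bR(\hG)-\cR(\oG_\eps)\ge c_*\ell^\beta\sum_{j=1}^k\int_{D_j}\bP_\sigma\big(\phi\ne\1\{\sigma_j=-1\}\,\big|\,\Xp=x\big)\,dx .
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, the laws of $(\mathcal D_n,\mathcal D_N)$ have Kullback--Leibler divergence at most $Cc_*^2n\ell^{2\beta+d}=Cc_*^2$. For small $c_*$, Pinsker's inequality bounds their total variation distance by $1/2$. The average over $\sigma$ of each probability above is then at least $1/4$. So the supremum of the risk difference is at least $c\,\ell^\beta k\ell^d\ge c\,\ell^{\beta(1+\gamma)}$, as required.\qed

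\end{document}
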